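# The Rate Loss from Channel Uncertainty in Relay Networks with Confidential Messages Can Vanish More Slowly Than Any Computable Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A channel uncertainty of size $\epsilon$ costs the broadcast channel with confidential messages (BCC) at most $O(\epsilon\log(1/\epsilon))$ bits per channel use. We study this loss for a discrete memoryless BCC assisted by finitely many relays. For every fixed network the loss tends to zero, but it obeys no effective bound. We construct one network with rational transition probabilities in which erasing the observation of a single relay with probability $\epsilon$ causes a loss that decays more slowly than every computable function decreasing to zero. Decay slower than any one such function already occurs in a network whose secrecy capacity is an integer. Moreover, no computable function of the network gives a noise level at which a fixed positive fraction of the secrecy capacity always survives. The constructions use many relays and large alphabets, and they apply to ordinary capacity as well.

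## I. Introduction

The wiretap channel [1] and the *broadcast channel with confidential messages* (BCC) [2] assume that the channel law is known. In practice it is estimated with finite precision. The *compound* BCC [3] accounts for this by requiring one code to work for every channel in an uncertainty set.

Grigorescu, Boche, Schaefer and Poor [4] asked whether a small change of this set can cost a large part of the capacity region. They proved that a change of size $\epsilon$ costs $O(\epsilon\log(1/\epsilon))$, with constants determined by the output alphabets. The precision needed for a target rate can therefore be calculated in advance, even when the capacity region itself is unknown.

Their argument extends [5] and uses a telescoping sum as in [6]. Related continuity results hold for arbitrarily varying wiretap channels with common randomness [7] and for two-way assisted quantum capacities [8]. The telescoping argument does not cover noise at a relay, since one changed observation may change all later transmissions. Networks of independent point-to-point links can be handled, without secrecy, by network equivalence [9]. In this paper we consider general discrete memoryless networks with one sender, two receivers and finitely many strictly causal relays.

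We first show that the loss tends to zero for every fixed network (Theorem 1). Our main contribution is that this statement cannot be made effective.

- In one fixed network with rational transition probabilities, rare erasures at one relay cause a loss that eventually exceeds every computable function decreasing to zero. Any one such function is also exceeded in a network with integer capacity (Theorem 2).
- For every $\gamma>0$ and every computable rule that assigns a positive tolerance to each network, some network falls from secrecy capacity $1$ to at most $\gamma$ within its tolerance (Theorem 3).

Two lines of work are close to this one. The edge removal problem concerns the gain from *adding* a weak link [10], [11]. A link of capacity $\delta$ can gain order $\sqrt\delta$ or more, and under maximal error it can cause a jump [10]. Here no link is added: a fixed network is degraded. Undecidability is known for network coding [12], and uncomputability of capacity for several memoryless networks, including relay and interference channels; see [13] and the work reviewed there. An uncomputable capacity can still be robust, since the telescoping bound applies to the interference channel. To our knowledge, no memoryless network was known for which the loss has no computable bound.

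The proof forces the relays to act linearly by the test of Blum, Luby and Rubinfeld [14], in the Fourier form of [15]. As in Håstad's work [16], noise rules out long parities. The relays help by describing channel noise to the receiver, as in [17]. The main new tool is Lemma 4, which extracts exact finite fields from an approximately closed multiplication. It resembles the linear Kneser theorem [18] and uses an argument of Flanders [19]. We also use multiplication on algebraic curves [20], Specker's slowly converging sequences [21], and the classical idea of simulating machines by finite presentations; see, e.g., [22].

Section II introduces the model. Section III shows that the loss vanishes, and Section IV shows how slowly it can do so. Section V contains a discussion. Two algebraic lemmas are proved in the Appendix.

*Notation:* Logarithms have base 2, $H_2$ is the binary entropy, $[n]=\{1,\dots,n\}$ and $\mathbb F=\mathbb F_2$. Unless stated otherwise, linearity, rank and dimension refer to $\mathbb F$. For subspaces of a commutative algebra, $UV$ is the span of all products and $U^0=\mathbb F\cdot1$. We write $\dim(V\bmod W)=\dim V/(V\cap W)$ and $\wp(x)=x^2+x$. The trace to $\mathbb F$ is $\operatorname{Tr}$.

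## II. Compound Relay Networks with Confidential Messages

All alphabets are finite.

**Definition 1.** A *network* with $J\ge0$ relays is a memoryless channel
$$Q(y,z,y_1,\dots,y_J\mid x,x_1,\dots,x_J).$$
The sender has input $x$. Receivers 1 and 2 have outputs $y$ and $z$. Relay $j$ has input $x_j$ and output $y_j$. The network is *rational* if all transition probabilities are rational. A *compound network* $\mathfrak Q$ is a finite set of networks on the same alphabets, one of which governs the whole transmission.

### A. Codes for Compound Networks

**Definition 2.** A code of length $n$ consists of a stochastic encoder for independent uniform messages $(M_0,M_1)$, relay functions, and two decoders. The input of a relay at time $t$ depends on its outputs before time $t$ and on private randomness. Receiver 1 decodes $(M_0,M_1)$, and receiver 2 decodes $M_0$.

**Definition 3.** A pair $(R_0,R_1)$ is *achievable* if there are codes with at least these limiting rates for which the average error probabilities and $I(M_1;Z^n)$ tend to zero under every member of $\mathfrak Q$. The closure of the set of achievable pairs is the *capacity region* $\mathcal C(\mathfrak Q)$. The *secrecy capacity* $C_S(\mathfrak Q)$ is the largest $R_1$ in it. We identify $Q$ with $\{Q\}$.

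### B. Capacity Results

We need the following achievability result for channels without relays.

**Lemma 1** ([2], [3]). *Let $J=0$ and let $U-V-X-(Y,Z)$ be a Markov chain. Then $\mathcal C(Q)$ contains all nonnegative pairs with*
$$R_0\le\min\{I(U;Y),I(U;Z)\},\qquad R_1\le I(V;Y|U)-I(V;Z|U).$$

## III. Continuity under Vanishing Uncertainty

### A. Distance between Networks and Rate Loss

Let $d(Q,Q')$ be the largest $\ell_1$ distance between the output distributions of $Q$ and $Q'$ for a common input. Let $D_R$ be the Hausdorff distance between rate regions in the $\ell_1$ norm.

**Definition 4.** The *rate loss* $\Delta_Q(\epsilon)$ is the supremum of $D_R(\mathcal C(Q),\mathcal C(\mathfrak Q))$ over all compound networks $\mathfrak Q\ni Q$ whose members are within distance $\epsilon$ of $Q$.

### B. The Rate Loss Vanishes

The next bound is a special case of [4, Theorem 2].

**Lemma 2** ([4]). *If $J=0$ and $\epsilon\le1/2$, then $\Delta_Q(\epsilon)\le8\epsilon\log(|\mathcal Y||\mathcal Z|)+12H_2(\epsilon)$.*

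**Theorem 1.** *For every network $Q$, we have $\Delta_Q(\epsilon)\to0$ as $\epsilon\to0$.*

*Proof.* The region $\mathcal C(Q)$ is compact and contains $\mathcal C(\mathfrak Q)$. It therefore suffices to show that each achievable pair of $Q$ is within a given $\gamma>0$ of $\mathcal C(\mathfrak Q)$ once $\epsilon$ is small.

Take a code of length $k$ for this pair. Keep its relay functions and restart them every $k$ channel uses. This turns each $Q'\in\mathfrak Q$ into a channel $Q'^{[k]}$ without relays, and $\frac1k\mathcal C(\mathfrak Q^{[k]})\subseteq\mathcal C(\mathfrak Q)$.

Apply Lemma 1 with $U=M_0$ and $V=(M_0,M_1)$, or with $V=U$ if $R_1=0$. By Fano's inequality and
$$I(M_1;Z^k|M_0)\le I(M_1;Z^k)+H(M_0|Z^k),$$
the pair is within $\gamma/2$ of $\frac1k\mathcal C(Q^{[k]})$ for large $k$. Fix such a $k$. Replacing $Q$ by $Q'$ one use at a time gives $d(Q^{[k]},Q'^{[k]})\le k\epsilon$. Lemma 2 completes the proof. ∎

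## IV. Speed of Convergence of the Rate Loss

We build networks whose good codes contain solutions of a system of matrix equations. Erasures of probability $\epsilon$ will exclude all solutions of size larger than a constant times $1/\epsilon$.

### A. Two Algebraic Lemmas

A *system* $\Sigma$ is a finite set of polynomial equations over $\mathbb F$ in noncommuting variables, with one distinguished variable $e$. A *solution of size* $k\ge1$ consists of $k\times k$ matrices over $\mathbb F$ satisfying the equations. Let $\alpha(w)$ be the maximum of $\operatorname{rank}(e)/k$ over solutions of size $k\le w$, or zero if there is none. Put $\alpha=\sup_w\alpha(w)$.

**Lemma 3.** *Let $\beta_1\le\beta_2\le\cdots$ be rationals in $[0,1]$, with $\beta_i$ computable in time polynomial in $i$. From a program for this sequence one can compute a system with*
$$\alpha=\lim_i\beta_i,\qquad \alpha(w)\le\beta_w\quad(w=1,2,\dots).$$
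*The system has a variable $p$ that is nonzero in every solution, and $\alpha$ is approached by solutions in which $p$ has rank one.*

*Proof.* See Appendix A. ∎

Next let $\mathcal R$ be a commutative unital $\mathbb F$-algebra of dimension $b$, and let $\mathcal A=\mathcal R^n$. Let $\Lambda$ be a set of linear functionals on $\mathcal A$, and let $U_0\subseteq U\subseteq\mathcal A$ be subspaces with $1\in U$. Write $\Lambda U^j$ for the span of the functionals $x\mapsto\lambda(ux)$ with $\lambda\in\Lambda$ and $u\in U^j$. Let $W_j\subseteq\mathcal A$ be their common kernel. Note that squaring is linear on $\mathcal A$.

**Lemma 4.** *Suppose that each $\lambda\in\Lambda$ depends on at most $w$ of the $n$ components, and that $\dim(U^7\bmod W_{19})\le N$. Let $\rho$ be the rank of the map $U_0\to\mathcal A/W_0$, $y\mapsto y^8$. Then there are a possibly empty product $K=\prod_\nu K_\nu$ of finite fields of characteristic two and a linear map $\chi:U^6\to K$ such that:*

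1. *$\chi(1)=1$, $\chi(u_1\cdots u_6)=\chi(u_1)\cdots\chi(u_6)$ for $u_i\in U$, and $\chi(U^6\cap W_{14})=0$;*
2. *$\chi(U_0^2)=K$;*
3. *$\dim K\le N$, and $\dim K_\nu\le bw$ for every $\nu$;*
4. *$\dim\chi(U)\ge4\rho-3N$.*

*Proof.* See Appendix B. ∎

### B. A Circuit for a System of Equations

Fix a system $\Sigma$. By naming subproducts, we may assume that its variables are $A_1=e,A_2,\dots,A_v$ and that each equation has the form $\sum A_iA_{i'}=0$, where $A_0$ is the identity.

Regard matrices of size $k$ as linear maps of $\mathbb F_{2^k}$, and let $A_{-i}$ be the adjoint of $A_i$ under the trace form. The definition of the adjoints and the equations then read
$$\operatorname{Tr}(A_ix\cdot y+x\cdot A_{-i}y)=0,\qquad \sum\operatorname{Tr}(A_{i'}x\cdot A_{-i}y)=0\qquad\text{for all }x,y.\tag{1}$$
Each condition in (1) has the form $\sum_{(i,i')\in\mathcal E}\operatorname{Tr}(A_ix\cdot A_{i'}y)=0$ for a finite set $\mathcal E$ of index pairs.

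Fix an integer $r\ge1$ and put $m=4\cdot8^r$. Let $q$ be the least power of 4 with $\sqrt q>3(m+7)+2$. Take $\mathcal R=\mathbb F_q^{3(m+7)q}$ with componentwise multiplication, and $\mathcal A=\mathcal R^n$. The dimension $b$ of $\mathcal R$ depends only on $r$. The $n$ components correspond to channel uses.

The unknowns of the circuit are linear maps
$$E:\mathbb F^n\to\mathcal A,\qquad T:\mathbb F^n\to\mathbb F^n,\qquad D,S,B_i:\mathcal A\to\mathbb F^n\quad(0<|i|\le v).$$
For a tuple $\xi=(a_1,\dots,a_l)$ of vectors in $\mathbb F^n$, put $E_j\xi=\prod_{i=1}^lET^ja_i$ and $E\xi=E_0\xi$. The empty product is 1. For each $\mathcal E$ define
$$F_0^j(\xi)=E_{j+1}\xi,\qquad F_i^j(\xi)=E_jB_i(E\xi)\quad(i\ne0),\qquad \Phi^j=\sum_{(i,i')\in\mathcal E}F_i^j(\xi)F_{i'}^j(\xi').$$

For $j=0,3,\dots,3(r-1)$ and tuples $\zeta$ of length $0,\dots,m$, we impose the identities
$$D\big([E_{j+1}\xi+E_jD(E\xi)]\cdot E\zeta\big)=0,\qquad1\le|\xi|\le7,\tag{2}$$
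$$D\big([\Phi^{j+2}+\wp(E_{j+1}S\Phi^0)]\cdot E\zeta\big)=0,\qquad|\xi|,|\xi'|\in\{1,2\}.\tag{3}$$
These are finitely many identities, each multilinear in at most $m+7$ vector variables. We also define two linear output maps,
$$O(a)=D\big((E_{3r}a)^{8^r}\big),\qquad O'(a)=D\big(F_1^2(a)\big).$$

**Lemma 5.** *Suppose $\Sigma$ has a solution of size $k_0$. Let $k$ be a sufficiently large multiple of $k_0\log q$, and let $n$ be a multiple of $k$. Then (2) and (3) are satisfied by maps that act on blocks of $k$ symbols with a delay of one or two blocks. Apart from a number of final blocks depending only on $r$, the vector $O(a)$ determines each block of $a$, and $O'(a)$ determines its image under a linear map of rank $k\operatorname{rank}(e)/k_0$.*

*Proof.* Following [20], we first find linear maps $E^\circ:\mathbb F_{2^k}\to\mathcal R^k$ and $D^\circ:\mathcal R^k\to\mathbb F_{2^k}$ with
$$D^\circ(E^\circ a_1\cdots E^\circ a_l)=a_1\cdots a_l\qquad(1\le l\le m+7).\tag{4}$$

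By [23], there are curves over $\mathbb F_q$ whose genera tend to infinity with successive ratios tending to $\sqrt q$, and whose number of rational points divided by the genus tends to $\sqrt q-1$. Put $k'=k/\log q$, and choose such a curve of genus $g$ with $k'\le g\le qk'$. For large $k$, the Hasse–Weil bound gives a place of degree $k'$. Its residue field is $\mathbb F_{2^k}$.

Fix a rational point. By the Riemann–Roch theorem, the functions whose only pole is at this point, with order at most $k'+2g-1$, map onto the residue field. Let $E^\circ$ lift linearly to such a function, evaluate it at $3(m+7)g$ other rational points, and pad with zeros. A linear combination of products of at most $m+7$ lifts has pole order below $3(m+7)g$. It is therefore determined by these evaluations. Recovering it and taking its residue defines $D^\circ$ on a subspace, and we extend linearly.

Identify blocks of $k$ bits with $\mathbb F_{2^k}$, and take a direct sum of copies of the given solution. With a delay of one block, let $E$, $D$ and $B_i$ apply $E^\circ$, $D^\circ$ and $A_iD^\circ$. With the same delay, let $S$ apply $D^\circ$ followed by a linear map that is a right inverse of $\wp$ on the elements of trace zero. Let $T$ be a delay by two blocks. Blocks before time 1 count as zero.

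The two terms in each bracket of (2) and (3) have equal delays. The field elements they represent cancel, in (3) because of (1). Hence (4) gives both identities. On a block, $O$ applies the bijection $a\mapsto a^{8^r}$ and $O'$ applies $A_1$. ∎

**Lemma 6.** *Let the maps be arbitrary, and let $\mathcal T\subseteq[n]$. Suppose that for each $t\in\mathcal T$, coordinate $t$ of (2) and (3) holds identically and coordinate $t$ of $D$ depends on at most $w$ components. Let $\rho$ be the rank of $O$ restricted to the output coordinates in $\mathcal T$.*

*(a) If $r=1$, then $\operatorname{rank}O'\le\alpha(bw)(n+1)+4(n+1-\rho)$.*

*(b) If $\Sigma$ has no solution of size at most $bw$, then $\rho\le(3/4)^r(n+1)+4$.*

*Proof.* Let $\Lambda$ consist of the coordinates of $D$ in $\mathcal T$. Put $V_j=\mathbb F\cdot1+\operatorname{im}ET^j$, so that $V_0\supseteq V_1\supseteq\cdots$. Let $W'_i$ be the common kernel of $\Lambda V_0^i$. The brackets in (2) and (3) lie in $V_0^7\cap W'_m$.

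For a power of two $k$, let $V^{[k]}$ be the subspace $\{x^k:x\in V\}$. Define
$$m_h=19\sum_{i=h}^{r-1}8^i,\qquad\rho_h=\dim\big(V_{3h}^{[8^h]}\bmod W'_{m_h}\big)\qquad(0\le h\le r).$$
Then $\rho_0\le n+1$ and $\rho\le\rho_r$.

Fix $h<r$, and put $j=3h$ and $k=8^h$. We apply Lemma 4 to the functionals $x\mapsto\lambda(ux)$ with $\lambda\in\Lambda$ and $u\in V_0^{m_{h+1}}$, and to
$$U=V_{j+1}^{[k]},\qquad U_0=(\operatorname{im}ET^{j+3})^{[k]}.$$
Here $W_0=W'_{m_{h+1}}$ and $W_{19}\supseteq W'_{m_h}$. Since $m-7k\ge m_h$, the $k$-th powers of the brackets lie in $W_{19}$. Thus (2) gives $U^7\subseteq V_j^{[k]}+W_{19}$, and the lemma applies with any $N\ge\rho_h$.

We claim that every resulting field $K_\nu$ carries a solution of $\Sigma$. The maps $\xi\mapsto\chi_\nu(F_i^{j+2}(\xi)^k)$, for $|\xi|\in\{1,2\}$, extend to linear maps
$$\psi_i:\mathbb F^n\oplus(\mathbb F^n\otimes\mathbb F^n)\to K_\nu.$$
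By property 2, $\psi_0$ is onto. Apply $\chi_\nu$ to the $k$-th power of the bracket in (3). Since $\operatorname{Tr}\circ\wp=0$, we obtain
$$\sum_{(i,i')\in\mathcal E}\operatorname{Tr}\big(\psi_i(x)\psi_{i'}(y)\big)=0\quad\text{for all }x,y\text{ and all }\mathcal E.$$
In particular, $\operatorname{Tr}(\psi_i(x)\psi_0(y))=\operatorname{Tr}(\psi_0(x)\psi_{-i}(y))$. The trace form is nondegenerate, so $\psi_i$ and $\psi_{-i}$ vanish on $\ker\psi_0$. Hence $\psi_i=A_i\psi_0$ for linear maps $A_i$ of $K_\nu$, and these satisfy (1). This proves the claim.

For (a), take $h=0$ and $N=n+1$. The image of $a\mapsto F_1^2(a)$ lies in $U$. By the claim and property 3, its image under $\chi$ has dimension at most $\alpha(bw)(n+1)$. By property 4, $\dim(U\cap\ker\chi)\le4(n+1-\rho)$. Adding these bounds gives (a).

For (b), take $N=\rho_h$. The claim forces $K=0$. The rank appearing in Lemma 4 is at least $\rho_{h+1}-1$, so property 4 gives $\rho_{h+1}\le\frac34\rho_h+1$. Iterating gives (b). ∎

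### C. Realizing the Circuit by Relays

Sums, products and powers in $\mathcal A$ are taken separately at each time. The left-hand sides of (2) and (3), and any finite list of outputs, are therefore computed by finitely many *gates* $1,\dots,\Gamma$. Each gate applies one unknown map. Its input $z_t^g$ at time $t$ is a fixed function of the variables and the outputs of earlier gates at time $t$.

Choose a finite $\mathbb F$-space $\mathcal B$ containing the input alphabets of the unknown maps as independent summands, and likewise their output alphabets. A linear map $L:\mathcal B^n\to\mathcal B^n$ determines all unknown maps by inclusion and projection. Every choice of these maps arises from some $L$. We may thus let every gate apply $L$.

Add a gate $0$ with input zero and *check gates* $\Gamma+1,\dots,2\Gamma$. At each time, the network draws independent uniform bits for the variables of the circuit. It also draws independent uniform symbols $\omega_t,\omega'_t,\theta_t^g\in\mathcal B$, for $g>\Gamma$. The relays are as follows.

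- The *reference relay* observes $\omega'_t$ and sends $x_t^{\rm ref}$.
- The *probe relay* observes $\omega'_t$, erased with probability $\epsilon$, and sends $x_t^{\rm pr}$.
- For $0\le g\le2\Gamma$, relay $g$ observes $z_t^g+\omega_t$ and sends $x_t^g$. Its partner observes $z_t^g+\omega_t+\omega'_t$ and sends $\bar x_t^g$.

All relays send symbols of $\mathcal B$. The network uses $x_t^g+x_t^0$ as the output of gate $g$. At each time it evaluates four kinds of tests:

1. *Linearity test $g$:* $x_t^g+x_t^{\rm ref}=\bar x_t^g$.
2. *Check test $g>\Gamma$:* the output of gate $g$ is zero.
3. *Probe test:* $x_t^{\rm pr}=x_t^{\rm ref}$.
4. *Circuit tests:* the computed left-hand sides of (2) and (3) are zero.

The input of check gate $g$ is $\theta_t^g$ if a linearity or check test of index below $g$ fails at time $t$. Otherwise it is zero. All observations at time $t$ are functions of the inputs at time $t$ and fresh noise, so the network is memoryless.

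If $\epsilon=0$ and every relay applies the strictly causal map $L$ given by Lemma 5, all tests pass at all times. The next lemma is a converse.

**Lemma 7.** *Fix deterministic relay functions, and let $\varphi_t$ be the probability that some test fails at time $t$. Put*
$$\kappa=8(\Gamma+1)35^\Gamma,\qquad\eta_0=2^{-(m+7)}/(\kappa+1).$$
*There is an* ideal circuit*, in which each gate applies one common linear map $L$ and adds its own constant, with the following properties.*

*(a) With probability at least $1-\kappa\varphi_t$, the outputs of gates $1,\dots,\Gamma$ at time $t$ equal their ideal values.*

*(b) The maps determined by $L$ satisfy the hypotheses of Lemma 6 at every time with $\varphi_t<\eta_0$. Here $w=1/\epsilon$, or $w=n$ if $\epsilon=0$.*

*Proof.* For each bit sent by a relay, choose a nearest affine function of that relay's observation sequence. Let $L$ be the linear part obtained for the reference relay, and let $c^g$ be the constant part obtained for relay $g$. Say that relay $g$ *errs* at $t$ if
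$$x_t^g\ne(L(z^g+\omega)+c^g)_t.$$
Define errors of the reference relay in the same way. The ideal gate $g$ is $z\mapsto Lz+c^g+c^0$.

*Step 1.* Let $I\subseteq[n]$, and let $\eta$ be the probability that linearity test $g$ fails somewhere in $I$. We show that relay $g$ and the reference relay each err somewhere in $I$ with probability at most $8\eta$. We may assume $\eta<1/8$.

The sequences $z^g+\omega$ and $\omega'$ are independent and uniform, because $\omega_t$ and $\omega'_t$ are fresh at each time. Apply a linear functional $\mu$ on $\mathcal B^I$ to the transmissions of the three relays in the test. The resulting Boolean functions, written with values $\pm1$, have Fourier coefficients satisfying
$$\sum_a\hat f_1(a)\hat f_2(a)\hat f_3(a)\ge1-2\eta.$$
By Cauchy–Schwarz and Parseval, each function is within distance $\eta$ of an affine function, which is unique.

These affine functions pass the test with probability at least $1-4\eta>1/2$. They therefore pass it identically and have the same linear part. Since $3\eta<1/2$, they also depend additively on $\mu$. Thus each $\mu$ is nonzero on the error vector with probability at most $\eta$. Averaging over $\mu$ bounds the probability of a nonzero error vector by $2\eta$.

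*Step 2.* Let $\mathsf N(I)$ consist of $I$ and all times $s$ such that $(Lz)_t$ depends on $z_s$ for some $t\in I$. Let $p_g(I)$ be the probability that a linearity or check test of index at most $g$ fails in $I$. We claim that
$$p_{g-1}(\mathsf N(I))\le35\,p_g(I)\qquad(g>\Gamma).\tag{5}$$

The tests of index below $g$ do not depend on $\theta^g$. Condition on all other noise, and suppose one of these tests fails in $\mathsf N(I)\setminus I$. Then $(Lz^g+c^g+c^0)_I$ is a nonconstant affine function of $\theta^g$. It is nonzero with probability at least $1/2$. In that case check test $g$ fails in $I$, or relay $g$ or relay $0$ errs in $I$. By Step 1, failures in $\mathsf N(I)\setminus I$ have probability at most $2(1+8+8)p_g(I)$. Adding failures in $I$ gives (5).

Iterating (5) gives $p_\Gamma(\mathsf N^\Gamma(\{t\}))\le35^\Gamma\varphi_t$. By Step 1, with probability at least $1-\kappa\varphi_t$ none of the relays $0,\dots,\Gamma$ errs in $\mathsf N^\Gamma(\{t\})$. On this event, induction on $g$ shows that gate $g$ has its ideal output throughout $\mathsf N^{\Gamma-g}(\{t\})$. This proves (a).

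*Step 3.* Let $\varphi_t<\eta_0$. In the ideal circuit, each circuit test at time $t$ is a polynomial of degree at most $m+7$ in the bits of the variables. By (a), it is nonzero with probability less than $2^{-(m+7)}$. By the minimum distance of Reed–Muller codes, it vanishes identically. It is affine in each vector variable, and its part that is linear in all of them is obtained by deleting the gate constants. Hence coordinate $t$ of (2) and (3) holds.

Finally, suppose $(L\omega')_t$ depends on at least $1/\epsilon$ times. With probability greater than $0.6$, one of them is erased at the probe relay. In that case the probe relay misses the affine value assigned to the reference relay with probability at least $1/2$. Step 1 then gives $0.3\le\varphi_t+8\varphi_t$, contradicting $\varphi_t<\eta_0$. ∎

### D. Arbitrarily Slow Convergence

From now on, $Q_\epsilon$ denotes a network with erasure probability $\epsilon$ at its probe relays, and $Q=Q_0$. We use the following elementary bound. If $\pi$ is a uniform pad and $(\pi,\Omega)$ is independent of $(M,X)$, then
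$$I(M;X+\pi,\Omega)\le H(\pi)-H(X+\pi\mid M,X,\Omega)=I(\pi;\Omega).\tag{6}$$

**Lemma 8.** *For every system that has a solution, there are a rational network $Q$ with one probe relay and an integer $\ell$ such that*
$$C_S(Q)=\ell+4+\alpha,\qquad C_S(Q_\epsilon)\le\ell+4+\alpha(b/\epsilon)\quad(0<\epsilon\le1).$$
*The constant $b$ does not depend on the system.*

*Proof.* Take $r=1$. Add five variables $\pi=(\pi_1,\dots,\pi_5)$ to the circuit, and one more unknown map $G:\mathbb F^n\to(\mathbb F^6)^n$. The outputs of the circuit are
$$GO(\pi_1),\ \dots,\ GO(\pi_4),\ GO'(\pi_5).$$
They comprise 30 bits per channel use.

The sender transmits $X_t\in\mathbb F^5$ and $X'_t\in\mathbb F^{2\ell}$, where $\ell\ge30\kappa+1+4/\eta_0$. Both receivers observe $X_t$ plus the five pad bits of time $t$. In addition, receiver 1 observes:

- the 30 output bits, each through a binary symmetric channel with crossover probability $1/4$;
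- the symbol $X'_t$ if all tests pass at time $t$ and an independent fair coin shows heads, and an erasure otherwise.

The output of receiver 2 is independent of the messages, so every code is perfectly secret.

*Achievability.* Use Lemma 5. Since $1/6<1-H_2(1/4)$, we may let $G$ apply a linear block code of rate $1/6$ whose error probability vanishes as $k\to\infty$ [24], again with one block of delay. All tests pass, so $X'$ supports rate $\ell$. Apart from the final blocks, receiver 1 recovers four pads completely. It also recovers $k\operatorname{rank}(e)/k_0$ independent linear functions of each block of the fifth pad, and hence the same functions of the transmitted block. Let $k$ and then the number of blocks tend to infinity. Taking the supremum over solutions gives $C_S(Q)\ge\ell+4+\alpha$.

*Converse.* Fix the private randomness of the relays without increasing the error probability at receiver 1. Let $\Omega$ consist of the noisy output bits and the erasure pattern of $X'$. The relays do not hear the sender, so (6) gives
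$$I(M_1;Y^n)\le\ell\sum_t(1-\varphi_t)+I(\pi;\Omega).\tag{7}$$

Let $\tilde o$ be the output sequence of the ideal circuit, and let $\mathcal N$ be all noise on the relay side, including $\pi$. Compare the law of $\Omega$ given $\mathcal N$ with the law it would have if all tests passed and the outputs were $\tilde o$. Each wrong output bit adds $\frac12\log3<1$ to the relative entropy. Each time with a failed test adds 1. The expected relative entropy bounds $I(\mathcal N;\Omega|\tilde o)$, so Lemma 7(a) yields
$$I(\pi;\Omega)\le H(\tilde o)+I(\mathcal N;\Omega|\tilde o)\le H(\tilde o)+(30\kappa+1)\sum_t\varphi_t.\tag{8}$$

The sequence $\tilde o$ is affine in the pads, with linear parts $GO$ and $GO'$. Take $\mathcal T=\{t:\varphi_t<\eta_0\}$. At most $\sum_t\varphi_t/\eta_0$ times lie outside $\mathcal T$. Lemmas 7(b) and 6(a) give
$$H(\tilde o)\le4\operatorname{rank}O+\operatorname{rank}O'\le(4+\alpha(bw))(n+1)+\frac4{\eta_0}\sum_t\varphi_t.\tag{9}$$

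In the combination of (7)–(9), the coefficient of $\sum_t\varphi_t$ is nonpositive by the choice of $\ell$. Fano's inequality gives both upper bounds. ∎

A *computable null sequence* is a nonincreasing sequence of positive rationals that tends to zero and is computed by an algorithm.

**Theorem 2.** *(a) There is a rational network $Q$ with one distinguished relay such that the following holds. Let $Q_\epsilon$ be obtained by erasing that relay's observation with probability $\epsilon$. Then $C_S(Q_\epsilon)\to C_S(Q)$ as $\epsilon\to0$, but for every computable null sequence $f$ and all sufficiently large $k$,*
$$\Delta_Q(2/k)\ge C_S(Q)-C_S(Q_{1/k})\ge f(k).\tag{10}$$

*(b) For every computable null sequence $f$ with $f(1)\le1$, there is a rational network with one distinguished relay for which $C_S(Q)$ is an integer and (10) holds for all $k\ge1$.*

*Proof.* We have $d(Q,Q_\epsilon)=2\epsilon$. The uncertainty set $\{Q,Q_\epsilon\}$ therefore gives the first inequality in (10). Also $C_S(Q_\epsilon)\le C_S(Q)$, since a relay can erase its own observations. Convergence follows from Theorem 1.

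For any sequence as in Lemma 3, Lemma 8 gives a network with
$$C_S(Q)-C_S(Q_{1/k})\ge\alpha-\beta_{bk}.$$

For (a), let $\beta_s$ be the sum of $2^{-i-j}$ over all $1\le i,j\le s$ such that the $i$-th Turing machine halts on input $j$ within $s$ steps. Given $f$, let $k_j$ be the least $k$ with $f(k)\le4^{-j}$. Some machine $i$ halts on every input $j$, but only after more than $bk_{j+1}$ steps. For $j\ge i$ and $k_j\le k<k_{j+1}$, it follows that
$$\alpha-\beta_{bk}\ge2^{-i-j}\ge4^{-j}\ge f(k).$$

For (b), let $j$ be the largest positive integer at most $s/b$ such that $f(1),\dots,f(j)$ are computed within $s$ steps in total. Put $\beta_s=1-f(j)$, or $\beta_s=0$ if there is no such $j$. Then $\alpha=1$ and $1-\beta_{bk}\ge f(k)$. ∎

### E. Loss of Almost All Capacity

The loss in Theorem 2 is a small part of a large capacity. The same circuit, with larger $r$, also produces an almost complete loss.

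**Theorem 3.** *Let $\gamma>0$, and let $\tau$ be a computable function that assigns a positive rational to every rational network. Then there are rational networks $Q$ and $Q'$ with*
$$d(Q,Q')\le\tau(Q),\qquad C_S(Q)=1,\qquad C_S(Q')\le\gamma.$$
*The network $Q'$ differs from $Q$ only by erasures at some relays.*

*Proof.* We may assume that $\gamma$ is rational. Given a Turing machine, let $\beta_s=1$ if it halts within $s$ steps, and $\beta_s=0$ otherwise. To the system of Lemma 3 add the equation $p=xey$, with new variables $x,y$. Suppose the machine halts at step $t_0$. Then the new system has a solution. It has none of size below $t_0$, since there $e=0$ and $p\ne0$.

Choose $r$ with $(3/4)^r\le\gamma/2$. Use the circuit with one additional variable $\pi$ and the single output $O(\pi)$. Choose a rational $\eta\in(0,\eta_0]$ and then an integer $k$ such that
$$\bar p=(\kappa+1)\eta+\frac1{k\eta}$$
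satisfies $\bar p\le1/2$ and $H_2(\bar p)+\bar p\le\gamma/2$.

The network consists of $k$ independent copies of the relay construction. The sender transmits one bit, and both receivers observe its sum with all $k$ pad bits. Receiver 1 also observes $\Omega_t$, which consists of the $k$ output bits if all tests in all copies pass, and is an erasure otherwise. This network is computable from the machine and $\gamma$. If the machine halts, Lemma 5 gives $C_S(Q)=1$.

Now suppose $b/\epsilon<t_0$, and fix deterministic relay functions for $Q_\epsilon$. Call a time *bad* for a copy if that copy fails a test with probability at least $\eta$. If time $t$ is bad for $j$ copies, all tests pass with probability at most $(1-\eta)^j$. Since $j(1-\eta)^j\le1/\eta$, some copy satisfies
$$\sum_{t\text{ bad for this copy}}\Pr(\text{all tests pass at }t)\le\frac n{k\eta}.$$
Fix this copy, and let $\mathcal N'$ be the noise of the other copies. The sum of the pads is independent of $\mathcal N'$. Hence (6) gives $I(M_1;Y^n)\le H(\Omega|\mathcal N')$.

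By Lemmas 7(b) and 6(b), the ideal outputs of the chosen copy at the times that are not bad have entropy at most $(3/4)^r(n+1)+4$. Predict $\Omega_t$ from these outputs and $\mathcal N'$ as follows. At a bad time, predict an erasure. Otherwise, assume that the chosen copy passes its tests and has its ideal output. By Lemma 7(a), the average probability of a wrong prediction is at most $\bar p$.

Given $\mathcal N'$, each $\Omega_t$ takes at most three values. Fano's inequality gives
$$I(M_1;Y^n)\le(3/4)^r(n+1)+4+n\big(H_2(\bar p)+\bar p\big).$$
Thus $C_S(Q_\epsilon)\le\gamma$.

Finally take $\epsilon=\min\{1,\tau(Q)/(2k)\}$, so that $d(Q,Q_\epsilon)\le\tau(Q)$. If every halting machine satisfied $t_0\le b/\epsilon$, the halting problem would be decidable. Some halting machine therefore has $t_0>b/\epsilon$, and we take $Q'=Q_\epsilon$. ∎

## V. Discussion

Without relays, the result of [4] tells a designer how precisely the channel must be known. With relays, a sufficient precision still exists for every network and every permitted loss, but in general it cannot be computed.

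The two parts of Theorem 2 cannot be merged. Suppose $Q$ is rational and $C_S(Q)$ is a computable number. One can then search for rational relay strategies and input distributions whose rate in Lemma 1 is close to $C_S(Q)$. The proof of Theorem 1 turns them into a tolerance. The loss of secrecy capacity then has a computable bound, and part (b) shows that this bound can be arbitrarily poor.

None of our converse bounds uses secrecy. Theorems 2 and 3 therefore also hold for the ordinary capacity from one source to one destination. They hold with symbol errors as well, since replacing an erasure by a random symbol is a further degradation.

Our networks have many relays, large alphabets and many zero transition probabilities, and the relays cannot exchange messages. We do not determine the speed of convergence for a single relay, for networks with strictly positive transition probabilities, or for networks in which all terminals can communicate with each other.

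## Appendix

### A. Proof of Lemma 3

*A word with prescribed densities.* Consider a Turing machine with one semi-infinite tape whose cells can carry marks. In stage $i$ it does the following:

1. It erases all marks and computes $\beta_i$.
2. It marks the last $\lfloor\beta_i2^i\rfloor$ of the first $2^i$ cells.
3. Keeping the marks, it runs a binary counter of length $2^i$ through all its values.

For large $i$, the stage uses $2^i+O(1)$ cells. The first two parts take $2^{O(i)}$ steps. The third takes between $2^{2^i}$ and $2^{2^i+O(i)}$ steps.

Let $u=u_0u_1\cdots$ be the concatenation of the successive configurations. Each lists the cells visited so far and ends with an unmarked separator. Every prefix of a configuration in stage $i$ has mark density at most $\beta_i$. Hence every prefix of $u$ of length at most $w$ has density at most $\beta_w$. At the end of stage $i$, the latest counting phase accounts for a fraction $1-o(1)$ of the prefix. These prefixes have densities tending to $\lim\beta_i$, and we may make their lengths odd by dropping a letter.

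Each cell of a configuration is determined by three adjacent cells of the preceding one. A finite automaton reading $u$ can therefore write the next configuration with a lag of one cell. Let $q_j$ be its state before reading $u_j$. Then $u$ consists of an initial word of length $n_0$, followed by the words written at steps $0,1,\dots$. If the word written at step $j$ starts at position $n_j$, then $n_j>j$.

*The equations.* We use variables $c,\sigma$ and their inverses, variables $z,p,s,x,e$, and variables $P_a$ and $P_q$ for all letters $a$ and states $q$. Impose
$$\sigma c\sigma^{-1}=c^2,\qquad czc^{-1}+z=1+p,\qquad s=(1+p)c,\qquad e^2=e,\tag{11}$$
$$P_{q_0}p=p,\qquad xp=s^{n_0}p,\qquad P_{u_i}s^ip=s^ip\quad(i<n_0).\tag{12}$$
Suppose that the automaton, reading $a$ in state $q$, enters state $q'$ and writes $a_0\cdots a_{l-1}$. With $\Pi=P_aP_q$, impose
$$P_{q'}s\Pi=s\Pi,\qquad xs\Pi=s^lx\Pi,\qquad P_{a_i}s^ix\Pi=s^ix\Pi\quad(i<l),\qquad e\Pi=\operatorname{mark}(a)\Pi,\tag{13}$$
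where $\operatorname{mark}(a)\in\{0,1\}$.

*Solutions of every odd size $k$.* Take a basis $v_0,\dots,v_{k-1}$, and put $v_j=0$ for $j\ge k$. Let
$$cv_j=v_{(j+1)\bmod k},\qquad\sigma v_j=v_{2j\bmod k},\qquad zv_j=(j\bmod2)v_j,\qquad xv_j=v_{n_j}.$$
Let $p$ project onto $v_0$, so that $sv_j=v_{j+1}$. Let $P_a$, $P_q$ and $e$ project onto the $v_j$ with $u_j=a$, with $q_j=q$, and with $u_j$ marked, respectively. Equations (11) hold because $k$ is odd. Equations (12) and (13) hold by construction, where $n_{k-1}\ge k$ handles the last basis vector. Hence $\alpha\ge\lim\beta_i$, through solutions with $\operatorname{rank}p=1$.

*Arbitrary solutions.* Consider a solution of size $k$. Since $c$ is conjugate to $c^2$, it has odd order. Conjugate the second equation of (11) by the powers of $c$ and sum over one period. This gives
$$\sum_jc^jpc^{-j}=1.$$
Thus $p\ne0$, and the images of the matrices $c^jp$ span $\mathbb F^k$. Since $c=s+pc$, so do the images of $p_j=s^jp$.

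We show by induction on $j$ that
$$P_{q_j}p_j=p_j,\qquad xp_j=p_{n_j},\qquad P_{u_i}p_i=p_i\quad(i<n_j).$$
The case $j=0$ is (12). Since $n_j>j$, the statement for $j$ gives $P_{u_j}P_{q_j}p_j=p_j$. Multiplying (13) on the right by $p_j$ gives the statement for $j+1$. It also gives $ep_j=\operatorname{mark}(u_j)p_j$.

Put $V_j=\sum_{i\le j}\operatorname{im}p_i$, $V_{-1}=0$ and $d_j=\dim V_j/V_{j-1}$. The map $s$ sends each quotient onto the next, so $d_j$ is nonincreasing. Also $\sum_jd_j=k$, so $d_j=0$ for $j\ge k$. The idempotent $e$ acts on the $j$-th quotient as $\operatorname{mark}(u_j)$. Summation by parts and the bound on prefix densities give
$$\operatorname{rank}e=\sum_{j<k}\operatorname{mark}(u_j)d_j\le\beta_kk.$$
This proves $\alpha(w)\le\beta_w$. ∎

### B. Proof of Lemma 4

We have $W_0\supseteq W_1\supseteq\cdots$ and $U^iW_j\subseteq W_{j-i}$. If $y\in U\cap W_7$, then $y^8\in W_0$. Hence $\dim(U_0\bmod W_{19})\ge\rho$. With $\delta=N-\rho\ge0$, it follows that
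$$U_0+(U^i\cap W_{19})\ \text{ has codimension at most }\delta\text{ in }U^i\qquad(1\le i\le7).\tag{14}$$

We use two facts. The first is the argument of [19]. In a linear space of bilinear forms over an infinite field, let $\beta_0$ have maximal rank. Then every form $\beta$ in the space vanishes on the product of the left and right kernels of $\beta_0$. Otherwise, a minor of $\beta_0+t\beta$ of order $\operatorname{rank}\beta_0+1$ would have a nonzero coefficient of $t$.

The second concerns extension of scalars to the algebraic closure $\overline{\mathbb F}$. If $y=\sum y_iu_i$ in a basis of $U$, then $y^2=\sum y_i^2u_i^2$. Thus linear conditions on $y^2$ that are defined over $\mathbb F$ cut out subspaces of the same codimension over $\mathbb F$ and over $\overline{\mathbb F}$.

*Step 1: Lowering the degree.* We show that
$$\mathcal J_1=\{y\in U:\ y^2U^4\subseteq U_0^2+W_{14}\}$$
has codimension at most $2\delta$ in $U$.

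Consider the functionals $\mu\in\Lambda U^{14}$ that vanish on $U_0^2$. Their common kernel is $U_0^2+W_{14}$. Each defines a form $(u,v)\mapsto\mu(uv)$ on $U\times U^5$. This form vanishes on the product of the subspaces (14) for $i=1$ and $i=5$. Its rank is therefore at most $2\delta$, and the same holds for linear combinations over $\overline{\mathbb F}$.

Choose such a combination $\mu_0$ of maximal rank, and let $y$ lie in its left kernel. For $v\in U^4$, the element $yv$ lies in its right kernel, since $\mu_0(u\cdot yv)=\mu_0(y\cdot uv)=0$. The first fact gives $\mu(y^2v)=0$ for all $\mu$. The second fact proves the claim.

*Step 2: Removing errors.* Let $\mathcal X=\{x\in U^6:x^2\in W_8\}$. This subspace contains $U^6\cap W_{14}$. We show that
$$\mathcal J_2=\{y\in U:\ y^2\mathcal X\subseteq W_{16}\}$$
has codimension at most $\delta$ in $U$.

The subspace $V=\{v\in U^7:v^2\in W_6\}$ contains $U^7\cap W_{19}$. It has codimension at least $\rho$ in $U^7$, because $y\in U_0\cap V$ implies $y^8\in W_0$. Hence $\dim(V\bmod W_{19})\le\delta$. Since $\mathcal XU\subseteq V$, the forms
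$$(u,\mu)\mapsto\mu(xu)\quad\text{on }U\times\Lambda U^{17},\qquad x\in\mathcal X,$$
have rank at most $\delta$, also after extension of scalars.

Choose $x_0$ of maximal rank over $\overline{\mathbb F}$, and let $y$ lie in its left kernel. For $\mu\in\Lambda U^{16}$, the functional $v\mapsto\mu(yv)$ lies in its right kernel. The first fact gives $\mu(y^2x)=0$ for all $x\in\mathcal X$. The second fact again proves the claim.

*Step 3: An exact algebra.* Put $\mathcal J=U_0\cap\mathcal J_1\cap\mathcal J_2$. Fix $y\in\mathcal J$ and let $c=y^2$. Write $\equiv$ for congruence modulo $W_{14}$. Steps 1 and 2 give
$$cU^4\subseteq U_0^2+W_{14},\qquad c\,U^2(U^6\cap W_{14})\subseteq W_{14}.\tag{15}$$

On $\mathcal S=U^2/(U^2\cap W_{14})$, define $x*x'$ as the class of an element of $U^2$ congruent to $cxx'$. By (15), this product is well defined and
$$(x*x')*x''\equiv c^2xx'x''.\tag{16}$$
Thus $\mathcal S$ is a finite commutative associative algebra, possibly without a unit. Since triple products from $U^2$ span $U^6$, there is a linear map $v\mapsto[v]$ from $U^6$ to $\mathcal S$ with $[v]\equiv c^2v$. It vanishes on $U^6\cap W_{14}$.

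Let $\iota\in\mathcal S$ be the class of $1$. We claim that if $\iota$ is nilpotent, then $y^8\in W_0$. Suppose $x*x=0$. Then $(yx)^2\in W_{14}$, so $yx\in\mathcal X$. Step 2 gives $c^2x=y\cdot c\,yx\in W_{15}$, that is, $x*\iota*\iota=0$.

Let $h$ be the least exponent with $\iota^{*h}=0$. Taking $x=\iota^{*\lceil h/2\rceil}$ gives $h\le\lceil h/2\rceil+2$, so $h\le5$. By (16), $\iota^{*5}=c*c*\iota\equiv c^4=y^8$. This proves the claim.

Now assume $y^8\notin W_0$. For large $t$, the ideal $\iota^{*t}*\mathcal S$ is nonzero and $\iota$ acts bijectively on it. Choose a minimal nonzero ideal $\mathcal I$ inside it. By Schur's lemma, the action on $\mathcal I$ gives a homomorphism $\psi$ from $\mathcal S$ onto a finite field $K_y$, with $\psi(\iota)\ne0$. Define
$$\chi_y(v)=\psi([v])/\psi(\iota)^3.$$
On $U^2$ this equals $\psi(x)/\psi(\iota)$. By (16), $\chi_y$ has property 1. Moreover, $\chi_y(U^2)=K_y$ and $\chi_y(y)^2=\psi(\iota)\ne0$.

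To bound the size of $K_y$, let $s\in U^2$ represent a nonzero element of $\mathcal I$. Choose $\lambda\in\Lambda$ and $v\in U^{14}$ with $\lambda(vs)\ne0$. If $x\in U^2$ and $\psi(x)\ne0$, choose $x'$ with $\psi(x)\psi(x')=1$. Then $c^2xx's\equiv s$, so $\lambda(vc^2xx's)\ne0$. In particular, $x$ does not vanish on all the components on which $\lambda$ depends. Thus the map $U^2\to K_y$ factors through restriction to these components, and $\dim K_y\le bw$.

*Step 4: Combining the fields.* Each $\chi_y$ determines a surjection from the symmetric algebra of $U$ onto $K_y$. Keep one $\chi_y$ for each kernel that occurs, and let $\chi:U^6\to K$ be their product. Property 1 holds. By the Chinese remainder theorem, $\bar U=\chi(U)$ generates $K$. Since $1\in\bar U$, we have $\bar U^t=K$ for large $t$.

For $y\in\mathcal J$ and $\bar c=\chi(y)^2$, (15) gives $\bar c\,\bar U^4\subseteq\chi(U_0^2)\subseteq\bar U^2$. By induction,
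$$\bar c^{\,t}\,\bar U^{2t+2}\subseteq\chi(U_0^2)\qquad(t\ge1).$$
Hence $\chi(U_0^2)$ contains every factor of $K$ on which $\bar c$ is nonzero. Each factor has such a $y$, which proves property 2. It follows that $\dim K\le\dim(U^2\bmod W_{14})\le N$, which completes property 3.

Finally, $\mathcal J$ has codimension at most $3\delta$ in $U_0$. So the map $y\mapsto y^8\bmod W_0$ has rank at least $\rho-3\delta$ on $\mathcal J$. By Step 3, its kernel contains $\mathcal J\cap\ker\chi$. Therefore
$$\dim\chi(U)\ge\rho-3\delta=4\rho-3N.$$
This is property 4. ∎
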